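# Locally Private Reinforcement Learning in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of reinforcement learning under local differential privacy (LDP) when the interaction is a single trajectory without resets. Consider weakly communicating MDPs with $S$ states, $A$ actions and bias span at most $D$. For $\varepsilon\le 1/2$ and $S\gtrsim\log(D/\varepsilon)$, the minimax regret over $T$ steps is $\widetilde\Theta(T\wedge DS\sqrt{AT}/\varepsilon)$. The upper bound is attained by `DyadicQ`, an efficient model-free algorithm that receives one private bit per step. The lower bound holds for all sequentially interactive protocols. We also obtain matching bounds when part of the state is public, and the optimal dependence on $T$ and $\varepsilon$ for Hölder MDPs with continuous states and actions.

## 1 Introduction

Reinforcement learning (RL) systems are often trained on records of individual behavior. Local differential privacy (Duchi et al., 2018) protects such records without a trusted curator, since each record is randomized before the learner sees it. Following Garcelon et al. (2021), a series of papers has studied the regret of locally private RL in episodic Markov decision processes (MDPs).

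Many services, such as queues and inventories, never reset. Their standard model is the average-reward MDP. Its non-private minimax regret is $\widetilde\Theta(\sqrt{DSAT})$ for large $T$, where $D$ bounds the span of the optimal bias function (Jaksch et al., 2010; Zhang and Ji, 2019). To our knowledge, the locally private rate was unknown. The episodic results do not determine it. Cutting the trajectory into episodes of length $H$ costs $DT/H$, and balancing this against the known episodic bounds gives only $T^{4/5}$.

Two difficulties arise. First, a private message carries little information, so the learner should ask about its current value function and not about the whole transition kernel. That function keeps changing, and old answers go stale. Second, a valuable transition has long-lasting consequences, which later messages can reveal. Lower bounds for independent samples therefore do not carry over.

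We resolve both difficulties and make the following contributions.

- We prove the lower bound $\widetilde\Omega(T\wedge DS\sqrt{AT}/\varepsilon)$. Local privacy thus multiplies the regret by $\sqrt{DS}/\varepsilon$.
- We propose `DyadicQ`, which matches this bound in $D$, $S$, $A$, $T$ and $\varepsilon$ up to logarithms, with no burn-in term. If the state has a private part with $S^{\rm priv}$ values and a public part with $S^{\rm pub}$ values, both bounds hold with $S$ replaced by $S^{\rm priv}\sqrt{S^{\rm pub}}$.
- We find the minimax exponent for Hölder MDPs. Private state coordinates count twice in the effective dimension, while public coordinates and action coordinates count once. With a public state, the result also improves the non-private exponent of Ortner and Ryabko (2012).

## 2 Related Work

**Locally Private Reinforcement Learning.** For $K$ episodes of length $H$, Garcelon et al. (2021), Chowdhury and Zhou (2022) and Qiao and Wang (2023) privatize transition counts and obtain regret of order $\mathrm{poly}(H)S^2A\sqrt K/\varepsilon$. For non-interactive mechanisms and small $\varepsilon$, Richard (2026) proves the bounds $\Omega(HS\sqrt{AK}/\varepsilon)$ and $\widetilde O(H^2S^2\sqrt{AK}/\varepsilon)$, and settles the case $H=1$. A subsequent note (arXiv:2612.20637) raises the lower bound to order $H^2S\sqrt K/\varepsilon$ in some parameter ranges. Ma et al. (2025b) treat non-parametric contextual bandits. None of these works covers the average-reward criterion.

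**Average-Reward Reinforcement Learning.** A known bound on the bias span is a common assumption (Bartlett and Tewari, 2009; Fruit et al., 2018). Boone and Zhang (2024) and Zamir et al. (2026) attain the non-private minimax rate efficiently with model-based methods. Among model-free methods, Wei et al. (2020) obtain regret of order $T^{2/3}$, and Zhang and Xie (2023) obtain $\widetilde O(DS^5A^2\sqrt T)$.

For $\alpha$-Hölder MDPs on $[0,1]^d$ with finitely many actions, Ortner and Ryabko (2012) prove $\widetilde O(T^{(2d+\alpha)/(2d+2\alpha)})$; see also Qian et al. (2019). Lakshmanan et al. (2015) improve the exponent under additional smoothness of the transition densities.

**Techniques.** We take the notion of LDP with public features from Ma et al. (2025a). We also use their ratio estimator, which collects privacy noise only in the cells compatible with the public information, and their count of those cells. The one-bit randomizer with random signs follows Bassily and Smith (2015).

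Estimating differences of value functions is the basis of variance-reduced methods (Sidford et al., 2018; Zhang et al., 2020; Jin et al., 2024). Dyadic decompositions of time are standard in continual release (Dwork et al., 2010). Our search for the optimal gain resembles posted-price search (Kleinberg and Leighton, 2003), and combination locks are classical hard instances for exploration (see Kakade, 2003). The main new arguments are the control of the truncation error in Lemma B.3 and the information bound for hidden locks in Appendix B.2.

## 3 Methodology

Section 3.1 sets up the problem and the privacy constraint. Section 3.2 describes a routine that tries to earn a prescribed average reward. Section 3.3 combines it with a search over that target.

### 3.1 Preliminaries

**Notations.** We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, $a_+=a\vee0$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\gtrsim$ hide constants. The symbol $\widetilde O$ also hides a fixed power of $\log(SAT/\delta)$, where $\delta$ is the failure probability, while $\widetilde\Omega$ and $\widetilde\Theta$ may further hide powers of $\log(D/\varepsilon)$. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|$.

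An MDP has state space $\mathcal X=\mathcal X^{\rm priv}\times\mathcal X^{\rm pub}$, action space $\mathcal A$, transition kernel $P$, and rewards in $[0,1]$ with mean $r(x,a)$. We write $Pf(x,a)=\int f\,dP(\cdot\mid x,a)$. The fully private problem is the case where $\mathcal X^{\rm pub}$ is a single point. With $g^*$ the optimal gain (Assumption 4.1), the regret over $T\ge2$ steps is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(g^*-r(X_t,a_t)\big).$$

**Local Privacy along a Trajectory.** Before step $t$, the learner has seen the public parts of $X_1,\dots,X_t$ and the messages $Z_1,\dots,Z_{t-1}$. It chooses, possibly at random, a rule $\pi_t:\mathcal X\to\mathcal A$ and a randomizer $\mathrm R_t$. The user plays $a_t=\pi_t(X_t)$ and observes a reward $Y_t$ and the next state $X_{t+1}$. The user then releases $Z_t\sim\mathrm R_t(\cdot\mid X_t,a_t,Y_t,X_{t+1})$.

**Definition 3.1.** A learner is *$\varepsilon$-LDP* if every randomizer it chooses satisfies $\mathrm R_t(F\mid o)\le e^\varepsilon\,\mathrm R_t(F\mid o')$ for all events $F$ and all transitions $o,o'$ whose states have the same public parts.

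Actions and rewards are protected along with the private part of the state.

### 3.2 `DyadicQ` for a Given Target Gain

**Partition.** Divide $\mathcal X^{\rm priv}$ into $S^{\rm priv}$ sets and $\mathcal X^{\rm pub}$ into $S^{\rm pub}$ sets. Their products form a collection $\mathcal S$ of $S=S^{\rm priv}S^{\rm pub}$ cells. Fix a set $\bar{\mathcal A}\subseteq\mathcal A$ of $A$ actions, and define
$$\mathrm{dist}\big((x,a),(x',a')\big)=|r(x,a)-r(x',a')|\vee\mathrm{TV}\big(P(\cdot\mid x,a),P(\cdot\mid x',a')\big).$$
The discretization has *error $\zeta$* if both of the following hold.

1. For $x,x'$ in the same cell and all $a\in\mathcal A$, $\mathrm{dist}((x,a),(x',a))\le\zeta$.
2. Each $a\in\mathcal A$ has some $\bar a\in\bar{\mathcal A}$ with $\mathrm{dist}((x,a),(x,\bar a))\le\zeta$ for all $x$.

For a finite MDP, the cells are single states and $\zeta=0$. We use the parameters
$$L=\lceil\log_2T\rceil,\quad J=(L+1)^2+2,\quad \kappa=\frac{e^\varepsilon-1}{e^\varepsilon+1},\quad \iota=\log\frac{6SAJT^2}{\delta},\quad \rho(n)=\frac J\kappa\sqrt{2n\iota}.$$

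**Value Decrements.** A *run* has a target gain $g\in[0,1]$ and its own clock $k=1,2,\dots$. Let $s_k$ be the cell occupied at step $k$. The run maintains functions $1=V_0=V_1\ge V_2\ge\cdots$ on $\mathcal S$, which represent the bias in units of $D$.

For $b\ge1$, let $2^{i(b)}$ be the largest power of two dividing $b$, and put
$$b^-=b-2^{i(b)},\qquad U_b=V_{b^-}-V_b,\qquad I_b=\{b,\dots,b+2^{i(b)}-1\}.$$
The decrement $U_b$ is measured during the steps in $I_b$. The indices being measured at step $k$ are $\mathcal B_k=\{b:k\in I_b\}=\{k,k^-,k^{--},\dots\}\setminus\{0\}$. Hence $|\mathcal B_k|\le L+1$ and
$$V_k=1-\sum_{b\in\mathcal B_k}U_b.\tag{1}$$

Privacy noise scales with the range of the function being measured. We therefore truncate each decrement at every level $u\in\mathcal U=\{1,\frac12,\dots,2^{-L}\}$. The statistics of interest at step $k$ are
$$f_k^{\rm one}=1,\qquad f_k^{\rm rew}=1-Y_k,\qquad f_k^{b,u}=\frac{U_b(s_{k+1})\wedge u}{u}\quad(b\in\mathcal B_k,\ u\in\mathcal U).$$
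Their index set $\mathcal J_k$ has at most $J$ elements.

**Privacy Mechanism.** The learner draws $j_k$ uniformly from $\mathcal J_k$, and independent uniform signs $\xi_k(s)$ for $s\in\mathcal S$. The user returns $Z_k\in\{-1,1\}$ with
$$\Pr[Z_k=1]=\tfrac12\big(1+\kappa\,\xi_k(s_k)f_k^{j_k}\big).\tag{2}$$

**Proposition 3.2.** Mechanism (2) is $\varepsilon$-LDP.

**Estimator.** Call $(s,a)$ a *candidate* at step $k$ if $s$ is compatible with the public part of the current state and $\pi_k(s)=a$. The learner knows the candidates. There are $S^{\rm priv}$ of them, and the true pair $(s_k,a_k)$ is among them. Set
$$\hat f_k^j(s,a)=\frac{|\mathcal J_k|}{\kappa}\,\xi_k(s)Z_k\;\mathbf 1\{j=j_k,\ (s,a)\text{ is a candidate at step }k\}.$$
For an interval $I$ of steps, let $\hat F_I^j=\sum_{k\in I}\hat f_k^j$, and let $n_I(s,a)$ count the steps of $I$ at which $(s,a)$ is a candidate. The lower confidence bound for the mean of statistic $j$ is
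$$\mathrm{LCB}_I^j=\left(\frac{\hat F_I^j-\rho(n_I)}{(\hat F_I^{\rm one})_++\rho(n_I)}-\zeta\right)_+,\tag{3}$$
with value $0$ where $n_I=0$. We abbreviate $c_k^{\rm rew}=\mathrm{LCB}^{\rm rew}_{[1,k]}$ and $c_k^{b,u}=\mathrm{LCB}^{b,u}_{[b,k]}$.

> **Algorithm 1: Run$(g,N_{\max})$**
>
> Initialize $Q_1\equiv1+(1-g)/D$ and $V_0=V_1\equiv1$. For $k=1,\dots,N_{\max}$:
>
> 1. Choose $\pi_k(s)\in\arg\max_{a\in\bar{\mathcal A}}Q_k(s,a)$, and collect $Z_k$ by (2).
> 2. Update
> $$Q_{k+1}=Q_k\wedge\Big(1+\frac{1-g-c_k^{\rm rew}}{D}-\sum_{b\in\mathcal B_k}\max_{u\in\mathcal U}u\,c_k^{b,u}\Big).\tag{4}$$
> 3. Set $V_{k+1}(s)=1\wedge\max_aQ_{k+1}(s,a)$. If $\min_sV_{k+1}(s)<0$, stop and *reject* $g$.

### 3.3 Unknown Optimal Gain

A run earns nearly $g$ per step for as long as it lasts. Up to discretization error, it rejects only targets that exceed $g^*$. This allows a one-sided search. Let
$$E=\frac{D\,S^{\rm priv}\sqrt{S^{\rm pub}AT}}{\varepsilon}+D\zeta T.\tag{5}$$

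> **Algorithm 2: `DyadicQ`**
>
> Initialize $\hat g=1$ and $\Delta=1/2$. Repeat the following, halting after $T$ steps in total.
>
> 1. Call Run$(g,\lceil E/\Delta\rceil)$ with $g=(\hat g-\Delta)_+$.
> 2. If $g$ is rejected, set $\hat g\leftarrow g$. Otherwise set $\Delta\leftarrow\Delta/2$.

Each run continues from the state in which the previous one ended.

## 4 Theoretical Results

Section 4.1 gives the lower bound for finite MDPs, and Section 4.2 gives the matching upper bound. Section 4.3 treats continuous spaces. All proofs are in Appendix B.

### 4.1 A Minimax Lower Bound

**Assumption 4.1.** For a known $D\ge1$, there are $g^*\in[0,1]$ and a measurable $h^*:\mathcal X\to[0,D]$ such that
$$g^*+h^*(x)=\sup_{a\in\mathcal A}\{r(x,a)+Ph^*(x,a)\}\quad\text{for all }x.$$

This holds for every finite weakly communicating MDP whose optimal bias has span at most $D$.

**Theorem 4.2.** Let $0<\varepsilon\le1/2$, $D\ge3$, $A\ge2$ and $\ell=\lceil4\log(D/\varepsilon^2)\rceil$. Suppose $S^{\rm priv}\wedge T\ge5\ell$. For every $\varepsilon$-LDP learner, there is a weakly communicating MDP with state space $[S^{\rm priv}]\times[S^{\rm pub}]$ and $A$ actions that satisfies Assumption 4.1 and has
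$$\mathbb E\,\mathrm{Reg}(T)\ \ge\ \frac{c}{\ell^{3/2}}\left(T\wedge\frac{D\,S^{\rm priv}\sqrt{S^{\rm pub}AT}}{\varepsilon}\right)-1.$$
Here $c>0$ is an absolute constant.

The hard instances contain many short combination locks, each of which is entered rarely. Opening a lock is worth order $D$, so every action inside it is worth order $D$ as well. Yet until the whole combination is found, a correct action affects only a few messages.

### 4.2 Regret of `DyadicQ`

**Theorem 4.3.** Let Assumption 4.1 hold, let the discretization have error $\zeta$, and let $0<\varepsilon\le1$. Then `DyadicQ` is $\varepsilon$-LDP, and with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le\widetilde O\left(\frac{D\,S^{\rm priv}\sqrt{S^{\rm pub}AT}}{\varepsilon}+D\zeta T\right).$$

The main issue is the truncation level. A small level reduces noise but misses large decrements at rarely reached successor states. We show that levels with a polylogarithmic sum suffice for each state-action pair. What they miss is, up to lower-order terms, at most half of the total Bellman residual, so it can be absorbed.

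Taking $\zeta=0$ and $\delta=1/T$ gives the minimax rate.

**Corollary 4.4.** Under the conditions of Theorem 4.2, the minimax expected regret over finite MDPs satisfying Assumption 4.1 is
$$T\wedge\frac{D\,S^{\rm priv}\sqrt{S^{\rm pub}AT}}{\varepsilon},$$
up to logarithmic factors and an additive constant. For a fully private state, it is $T\wedge DS\sqrt{AT}/\varepsilon$.

The action is protected, but $A$ enters the rate in the same way as $S^{\rm pub}$. The reason is that the learner knows $\pi_t$, so each possible state contributes only one candidate pair.

### 4.3 Continuous States and Actions

Let $\mathcal X=[0,1]^{d^{\rm priv}}\times[0,1]^{d^{\rm pub}}$ have dimension $d\ge1$, and let $\mathcal A=[0,1]^{d^{\rm act}}$. By $d^{\rm act}=0$ we mean a fixed finite set of at least two actions at mutual distance one. Put $d_*=2d^{\rm priv}+d^{\rm pub}+d^{\rm act}$.

**Assumption 4.5.** For known $\alpha\in(0,1]$ and $c_L\ge2$, all state-action pairs $z,z'$ satisfy $\mathrm{dist}(z,z')\le c_L\|z-z'\|_\infty^\alpha$.

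**Theorem 4.6.** Fix $D$, $\alpha$, $c_L$ and the dimensions. Let $\varepsilon\le1/2$ and $T\varepsilon^2\ge1$. Over MDPs satisfying Assumptions 4.1 and 4.5, the minimax expected regret of $\varepsilon$-LDP learners is
$$T\,(T\varepsilon^2)^{-\frac{\alpha}{2\alpha+d_*}},$$
up to factors polylogarithmic in $T$. It is attained by `DyadicQ` on a uniform grid.

Two cases with finitely many actions are worth noting.

- If the whole state is private, the exponent of $T$ is $(2d+\alpha)/(2d+2\alpha)$. This equals the exponent that Ortner and Ryabko (2012) obtained without privacy.
- If the whole state is public, the exponent is $(d+\alpha)/(d+2\alpha)$. It is optimal even without privacy, by the contextual bandit lower bound of Rigollet and Zeevi (2010). For Lipschitz MDPs on $[0,1]$, this improves $T^{3/4}$ to $T^{2/3}$ with no smoothness assumption on transition densities.

## 5 Limitations

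The algorithm needs the span bound $D$, and in continuous spaces it needs $\alpha$ and $c_L$. We prove optimality in $D$ only for finite MDPs with $\varepsilon\le1/2$ and $S^{\rm priv}\gtrsim\log(D/\varepsilon)$. The hard instances have small span but large diameter, so the rate for bounded diameter may be lower. The logarithmic factors are large and have not been optimized.

Privacy is guaranteed per transition. A state occurs in two transitions and is protected at level $2\varepsilon$, while an attribute that persists for many steps receives weaker protection. Finally, our randomizers depend on earlier messages, and the minimax rate for a fixed randomizer remains open.

# Appendix

Appendix A records the resources used by `DyadicQ`, and Appendix B contains the proofs.

## A Complexity Analysis

At step $k$, the algorithm stores $Q_k$, the functions $V_b$ for $b\in\mathcal B_k$, and $O(L^2)$ counters per state-action pair. Memory and time per step are both $O(SAL^2)$. Apart from the public part of the state, the user uploads one bit per step.

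## B Proofs

### B.1 Proof of Proposition 3.2

By (4), $Q_k$ and $V_k$ are non-increasing in $k$. Hence $U_b\ge0$, and every statistic lies in $[0,1]$. Whatever the transition, each value of $Z_k$ has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$. The ratio of these bounds is $e^\varepsilon$. ∎

### B.2 Proof of Theorem 4.2

Suppose $(g^*,h)$ solves the optimality equation, and let $\mathrm{gap}(x,a)=g^*+h(x)-r(x,a)-Ph(x,a)\ge0$. Telescoping gives
$$\mathbb E\,\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\mathrm{gap}(X_t,a_t)+\mathbb E\,h(X_{T+1})-h(X_1).\tag{6}$$
We will average over a prior on MDPs, so we may assume that the learner is deterministic.

**Construction.** Set
$$n=\Big\lfloor\frac{S^{\rm priv}}{2(\ell+1)}\Big\rfloor,\qquad K=\Big\lfloor\frac T{\ell+1}\Big\rfloor,\qquad p=\frac1D,\qquad \nu=\frac pn\wedge\frac1{100\varepsilon}\sqrt{\frac{AS^{\rm pub}}K}.$$
The private states are $\mathsf{idle}_i$ and $\mathsf{pay}_i$ for $0\le i\le\ell$, and $\mathsf{lock}_{j,i}$ for $j\in[n]$ and $i\in[\ell]$. There are at most $S^{\rm priv}$ of them. Any remaining private states lead to $\mathsf{idle}_0$ and are never entered. The reward is $1$ at $\mathsf{pay}_0$ and $0$ elsewhere.

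Time is divided into rounds with steps $0,\dots,\ell$, and the process starts at $\mathsf{idle}_0$. The public part $w$ is redrawn uniformly and independently in the transition of step $0$, and is otherwise unchanged. Each pair $(j,w)$ has a key $\theta^{j,w}\in[A]^\ell$. Under the prior, the keys are independent and uniform. The private part moves as follows.

- From $\mathsf{idle}_0$, it moves to each $\mathsf{lock}_{j,1}$ with probability $\nu$, and otherwise to $\mathsf{idle}_1$.
- For $1\le i<\ell$, $\mathsf{idle}_i$ leads to $\mathsf{idle}_{i+1}$. From $\mathsf{idle}_\ell$, it moves to $\mathsf{pay}_0$ with probability $p$, and otherwise to $\mathsf{idle}_0$.
- For $i<\ell$, $\mathsf{pay}_i$ leads to $\mathsf{pay}_{i+1}$. From $\mathsf{pay}_\ell$, it moves to $\mathsf{idle}_0$ with probability $p$, and otherwise to $\mathsf{pay}_0$.
- From $\mathsf{lock}_{j,i}$, the action $\theta^{j,w}_i$ leads to $\mathsf{lock}_{j,i+1}$, or to $\mathsf{pay}_0$ if $i=\ell$. Any other action produces the transition of $\mathsf{idle}_i$.

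This MDP is weakly communicating. Put
$$p^*=p+(1-p)n\nu\le2p,\qquad B=\frac1{p+p^*}\in\Big[\frac D3,\frac D2\Big],\qquad g^*=\frac{p^*B}{\ell+1}.$$
Let $h(\mathsf{idle}_0)=0$ and $h(\mathsf{pay}_0)=B$. For $i\ge1$, let $h+(\ell+1-i)g^*$ equal $pB$ at $\mathsf{idle}_i$, $(1-p)B$ at $\mathsf{pay}_i$, and $B$ at $\mathsf{lock}_{j,i}$. Substitution shows that $(g^*,h)$ solves the optimality equation. Since $-1\le h\le D/2$, Assumption 4.1 holds with $h^*=h+1$.

A wrong action in a lock has gap $(1-p)B\ge D/6$. By (6),
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac D6\,\mathbb E[\text{number of wrong actions at first lock states}]-1.\tag{7}$$

**Reduction to One Lock.** Call a round *idle* if it starts at $\mathsf{idle}_0$. The *transcript* of a round consists of its new public value, its messages, and whether the next round is idle. The state at the start of a round is determined by the earlier transcripts.

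Fix $(j,w)$ and all other keys, and write $\theta=\theta^{j,w}$. Let $\mathbb P_\theta$ be the law of the first $K$ transcripts. Let $\mathbb P_0$ be their law when every action at $(\mathsf{lock}_{j,1},w)$ is treated as wrong. This law does not depend on $\theta$.

In an idle round, let $\varphi(a)$ be the probability that $a$ is played at step $1$, given the earlier transcripts and given that $(\mathsf{lock}_{j,1},w)$ is entered. It is the same function of the earlier transcripts in all these models. Define
$$F=\sum_{\text{idle rounds}}\big(1-\varphi(\theta_1)\big)\in[0,K].$$
The expected number of wrong actions at $(\mathsf{lock}_{j,1},w)$ in the first $K$ rounds is $(\nu/S^{\rm pub})\,\mathbb E_\theta F$.

Under $\mathbb P_0$, the probability $x_k$ that round $k$ is idle satisfies $x_1=1$ and $x_{k+1}\ge p+(1-3p)x_k$. Hence $x_k\ge1/3$. Writing $\mathrm{avg}$ for the average over $\theta$, we get $\mathrm{avg}\,\mathbb E_0F\ge(1-1/A)K/3\ge K/6$. We show below that
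$$\mathrm{avg}\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{124\,K\nu^2\varepsilon^2}{AS^{\rm pub}}\le\frac1{72}.\tag{8}$$
Pinsker's and Jensen's inequalities then give $\mathrm{avg}\,\mathbb E_\theta F\ge K/12$. Summing over $(j,w)$ in (7), the prior mean of the regret is at least $Dn\nu K/72-1$. Since $n\gtrsim S^{\rm priv}/\ell$ and $K\gtrsim T/\ell$, this proves the theorem.

**Proof of (8).** Condition on the earlier transcripts. The two models differ only if the round is idle and its new public value is $w$. The latter has probability $1/S^{\rm pub}$ in both models, and we condition on it too.

Let $q_\theta$ and $q_0$ be the resulting laws of the round's transcript, and let $q_{\rm ref}$ be its law given that no lock is entered. Let $M$ and $M'$ be the densities, relative to $q_{\rm ref}$, of its law given that lock $j$ is entered, under $\mathbb P_\theta$ and $\mathbb P_0$ respectively. Then $q_\theta\ge q_{\rm ref}/2$ and $q_\theta-q_0=\nu(M-M')q_{\rm ref}$. Bounding KL by the $\chi^2$-divergence gives
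$$\mathrm{KL}(q_0\,\|\,q_\theta)\le2\nu^2\,\mathbb E_{\rm ref}(M-M')^2.\tag{9}$$

Write $M=M_\ell$, where $M_i=\lambda_0\cdots\lambda_i$ and $\lambda_i$ is the conditional likelihood ratio of the observation at step $i$. At step $\ell$, this observation includes the type of the next round. For fixed $\theta$, $(M_i)$ is a martingale under $q_{\rm ref}$.

Let $\mathcal E_i$ be the event that the learner's rules at steps $1,\dots,i$ prescribe $\theta_1,\dots,\theta_i$ at the corresponding states of this lock. Outside $\mathcal E_{i-1}$, the trajectory has already rejoined the idle states, so $\lambda_i=1$.

Put $\chi=(e^\varepsilon-1)^2$, so that $\varepsilon^2\le\chi\le1.7\varepsilon^2\le1/2$. For $i<\ell$, privacy gives $(\lambda_i-1)^2\le\chi$, and so the conditional second moment of $\lambda_i$ is at most $3/2$. At step $\ell$, an event of probability $p$ may become certain, and the conditional second moment of $\lambda_\ell$ is at most $(1+\chi)/p\le3D/2$.

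Now let $\mathbb E$ denote expectation under $q_{\rm ref}$ and an independent uniform $\theta$. The coordinate $\theta_i$ is independent of $M_{i-1}$, $\mathcal E_{i-1}$ and the rule used at step $i$, taken jointly. By induction,
$$\mathbb E[M_0^2\mathbf 1_{\mathcal E_1}]\le\frac{3}{2A},\qquad \mathbb E[M_{i-1}^2\mathbf 1_{\mathcal E_{i-1}}]\le\frac{(3/2)^i}{A^{i-1}}\le\frac4A\Big(\frac34\Big)^i\quad(i\ge2).$$
Given $\theta$, the event $\mathcal E_1$ is determined after step $0$. Orthogonality of martingale increments and the bound $D(3/4)^\ell\le\varepsilon^2$ give
$$\mathbb E\big[\mathbf 1_{\mathcal E_1}(M-M_0)^2\big]\le\frac1A\Big(\frac32\chi+4\chi\sum_{i\ge2}\Big(\frac34\Big)^i+6D\Big(\frac34\Big)^\ell\Big)\le\frac{16.5\,\chi}A.$$
Under $\mathbb P_0$, the lock is left at step $1$, so $\mathbb E[\mathbf 1_{\mathcal E_1}(M'-M_0)^2]\le1.5\chi/A$. Outside $\mathcal E_1$, we have $M=M'$. Therefore
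$$\mathbb E(M-M')^2\le\frac{36\chi}A\le\frac{62\varepsilon^2}A.$$

This holds for every value of the earlier transcripts, whose law under $\mathbb P_0$ does not depend on $\theta$. Combining it with (9) and the chain rule for KL proves (8). ∎

### B.3 Proof of Theorem 4.3

Privacy follows from Proposition 3.2. If $SA>T$, then $E\ge T$ and the regret bound is trivial, so assume $SA\le T$.

Choose a point $x_s$ in each cell $s$. Define the finite model $\bar r(s,a)=r(x_s,a)$ and $\bar P(s'\mid s,a)=P(s'\mid x_s,a)$. Put
$$\bar g=(g^*-4D\zeta)_+,\qquad \Gamma=\zeta T+2\sqrt{2\iota S(S+T)}+3\iota S=\widetilde O(E/D).$$

Consider a run with target $g$ that lasts $N$ steps. Then $V_1,\dots,V_N$ take values in $[0,1]$. Define the Bellman operator, the residual and the total residual by
$$\mathcal TV=\frac{\bar r-g}D+\bar PV,\qquad e_k=Q_k-\mathcal TV_k,\qquad \mathcal R=\sum_{k=1}^Ne_k(s_k,a_k).$$
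Let $\mu^{\rm rew}=1-\bar r$ and $\mu^{b,u}=\bar P(U_b\wedge u)/u$. By (1),
$$\mathcal TV_k=1+\frac{1-g-\mu^{\rm rew}}D-\sum_{b\in\mathcal B_k}\bar PU_b.\tag{10}$$
Take arbitrary levels $u_b=u_b(s,a)\in\mathcal U$, which may depend on the entire run. Comparing (10) with (4) gives
$$\mathcal R\le\underbrace{\sum_k(Q_k-Q_{k+1})}_{\textbf{Update error}}+\underbrace{\sum_k\Big[\frac{\mu^{\rm rew}-c_k^{\rm rew}}D+\sum_{b\in\mathcal B_k}u_b\big(\mu^{b,u_b}-c_k^{b,u_b}\big)\Big]}_{\textbf{Estimation error}}+\underbrace{\sum_k\sum_{b\in\mathcal B_k}\bar P(U_b-u_b)_+}_{\textbf{Truncation error}},\tag{11}$$
where the $k$-th terms are evaluated at $(s_k,a_k)$.

The next three lemmas hold for all runs on an event $\mathcal G$ of probability at least $1-\delta$, which is defined in Appendix B.4.

**Lemma B.1 (Optimism).** For $k\le N$, we have $e_k\ge0$ and $Q_{k+1}\ge\mathcal TV_k$. A target $g\le\bar g$ is never rejected. Moreover,
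$$\sum_{k=1}^N\big(g-r(X_k,a_k)\big)\le D(\mathcal R+\Gamma)+\zeta T.$$

**Lemma B.2 (Bounding the estimation error).** If $\sum_{b\le N}u_b(s,a)\le\Upsilon$ for all $(s,a)$, then the estimation error is at most $\widetilde O((1+\Upsilon)E/D)$.

**Lemma B.3 (Bounding the truncation error).** There are levels with $\sum_{b\le N}u_b(s,a)\lesssim L^6$ for all $(s,a)$, for which the truncation error is at most $\mathcal R/2+\Gamma$.

**Proof of Theorem 4.3.** We work on $\mathcal G$. By Lemma B.1, each $Q_k(s,a)$ decreases within $[-1,2]$, so the update error is at most $3SA$. With the levels of Lemma B.3, (11) becomes $\mathcal R\le\mathcal R/2+\widetilde O(E/D)$. Hence every run satisfies
$$\sum_{k=1}^N\big(g-r(X_k,a_k)\big)\le\widetilde O(E).\tag{12}$$

Only targets above $\bar g$ are rejected, so $\hat g\ge\bar g$ throughout. Therefore $g^*-g\le4D\zeta+\Delta$. Since $N\Delta\le E+1$, the regret of each run is at most $\widetilde O(E)$.

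It remains to count the runs. Since $E\ge1$, the step $\Delta$ takes at most $L+1$ values. A rejected target is positive, so each rejection lowers $\hat g$ by exactly $\Delta$. In particular, there are at most two rejections with $\Delta=1/2$.

Suppose $\Delta$ is halved after a run, which then had length $N\ge E/\Delta$. The optimality equation and part (c) of Lemma B.4 give
$$\sum_{k=1}^Nr(X_k,a_k)\le Ng^*+D+D\sqrt{2T\iota}\le N\bar g+\widetilde O(E).$$
Together with (12), this yields $g-\bar g\le\widetilde O(\Delta)$, and so $\hat g-\bar g\le\widetilde O(\Delta)$. There are thus $\widetilde O(1)$ rejections with step $\Delta/2$. The total number of runs is $\widetilde O(1)$, which proves the theorem. ∎

### B.4 Proofs of Results in Appendix B.3

We first establish four auxiliary lemmas. Let $\mathcal F_t$ contain the whole history, private variables included, up to $X_t$ and $\pi_t$ but excluding $(j_t,\xi_t)$. For a cell $y$, let $p_t(y)=P(y\mid X_t,a_t)$.

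**Lemma B.4.** There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold.

(a) Every counter used in (3) satisfies $\big|\hat F_I^j-\sum_{t\in I}\mathbb E[\hat f_t^j\mid\mathcal F_t]\big|\le\rho(n_I)$ at every $(s,a)$.

(b) For every cell $y$ and interval $I\subseteq[T]$,
$$\Big|\sum_{t\in I}\big(p_t(y)-\mathbf 1\{X_{t+1}\in y\}\big)\Big|\le2\sqrt{2\iota\Big(1+\sum_{t\le T}p_t(y)\Big)}+2\iota.$$

(c) For every interval $I\subseteq[T]$, $\sum_{t\in I}\big(h^*(X_{t+1})-Ph^*(X_t,a_t)\big)\le D\sqrt{2T\iota}$.

*Proof.* A counter is identified by its starting time, one of at most $J$ statistics, and $(s,a)$. Whether it receives a term at time $t$ is $\mathcal F_t$-measurable, and each term lies in $[-J/\kappa,J/\kappa]$. By the Azuma–Hoeffding inequality, its deviation after $n$ terms exceeds $\rho(n)$ with probability at most $2e^{-\iota}$. A union bound over the counters and $n\in[T]$ shows that (a) fails with probability at most $\delta/3$.

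For (b), we use the inequality of Freedman (1975). For a martingale with increments bounded by $1$, the probability that its absolute value ever exceeds $\sqrt{2v\iota}+\iota$ while its predictable variance is at most $v$ is at most $2e^{-\iota}$. Here the predictable variance is at most $\sum_tp_t(y)$. Take a union bound over $y$ and $v\in[T]$, and write each interval sum as a difference of two prefix sums.

Part (c) follows from Azuma–Hoeffding and a union bound over intervals. Each of (b) and (c) fails with probability at most $\delta/3$. ∎

From now on, we work on $\mathcal G$ and within one run.

**Lemma B.5.** Consider a bound $\mathrm{LCB}_I^j$ used by the run, and let $m$ be the number of visits to $(s,a)$ during $I$. At $(s,a)$, we have $\mathrm{LCB}_I^j\le\mu^j$. If $m\ge1$, then also $\mu^j-\mathrm{LCB}_I^j\le2\zeta+4\rho(n_I)/m$.

*Proof.* The signs are independent of each other and of the transition, so
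$$\mathbb E[\hat f_k^j(s,a)\mid\mathcal F_k]=\mathbf 1\{(s_k,a_k)=(s,a)\}\,\mathbb E[f_k^j\mid\mathcal F_k].$$
At a visit, the last expectation is within $\zeta$ of $\mu^j$. Writing $\rho=\rho(n_I)$, Lemma B.4(a) gives
$$m(\mu^j-\zeta)-2\rho\le\hat F_I^j-\rho\le m(\mu^j+\zeta),\qquad m\le(\hat F_I^{\rm one})_++\rho\le m+2\rho.$$
The first claim follows. The second is trivial unless $x=\mu^j-\zeta-2\rho/m$ is positive. In that case $x\le1$, and the ratio in (3) is at least $x/(1+2\rho/m)\ge x-2\rho/m$. ∎

The next lemma allows test functions that depend on the future of the run.

**Lemma B.6.** Let $F_1,\dots,F_N$ be any non-negative functions on $\mathcal S$, and let $F_{N+1}=0$. Suppose $\sum_{k\le N}|F_k(y)-F_{k+1}(y)|\le v$ for every $y$. Then
$$\sum_{k=1}^N\big(\bar PF_k(s_k,a_k)-F_k(s_k)\big)\le v\Gamma.$$

*Proof.* Each $F_k$ lies in $[0,v]$. Replacing $\bar P(\cdot\mid s_k,a_k)$ by $p_k$ therefore changes the sum by at most $v\zeta T$. Let $C_k(y)=\sum_{k'\le k}(p_{k'}(y)-\mathbf 1\{s_{k'}=y\})$. By summation by parts, the new sum equals
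$$\sum_y\sum_k\big(F_k(y)-F_{k+1}(y)\big)C_k(y)\le v\sum_y\max_k|C_k(y)|.$$
Each $C_k(y)$ differs by at most $1$ from a sum in Lemma B.4(b). Apply Cauchy–Schwarz over $y$, using $\sum_y\sum_tp_t(y)=T$. ∎

**Proof of Lemma B.1.** By Lemma B.5, $c_k^{\rm rew}\le\mu^{\rm rew}$ and $u\,c_k^{b,u}\le\bar PU_b$. By (10), the second argument of the minimum in (4) is at least $\mathcal TV_k$. Also $Q_1\ge\mathcal TV_1$, and $\mathcal TV_k$ is non-increasing in $k$. Induction gives $Q_k\ge Q_{k+1}\ge\mathcal TV_k$.

By the optimality equation, $h^*$ varies by at most $(1+D)\zeta\le2D\zeta$ within a cell. Restricting the supremum in that equation to $\bar{\mathcal A}$ loses at most $2D\zeta$. Put $\bar h(s)=h^*(x_s)/D$ if $\bar g>0$, and $\bar h=0$ otherwise. In both cases, $0\le\bar h\le1$ and
$$\max_a\mathcal T\bar h(s,a)\ge\bar h(s)\qquad\text{whenever }g\le\bar g.$$
For such $g$, the inequality $V_k\ge\bar h$ implies $Q_{k+1}\ge\mathcal T\bar h$, and hence $V_{k+1}\ge\bar h$. Since $V_1\ge\bar h\ge0$, the target is never rejected.

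Finally, $V_k(s_k)\le Q_k(s_k,a_k)$ because $a_k$ is greedy. Thus
$$\frac{g-\bar r(s_k,a_k)}D\le e_k(s_k,a_k)+\bar PV_k(s_k,a_k)-V_k(s_k).$$
Sum over $k$, apply Lemma B.6 with $F_k=V_k$ and $v=1$, and use $r(X_k,a_k)\ge\bar r(s_k,a_k)-\zeta$. ∎

**Proof of Lemma B.2.** Let $n(s,a)$ be the number of steps of the run at which $(s,a)$ is a candidate. Fix $(s,a)$ and $b$. At the successive visits during $I_b$, the count $m$ in Lemma B.5 takes the values $1,2,\dots$. The terms $4\rho/m$ therefore sum to at most $4(1+\log T)\rho(n(s,a))$. The same holds for the reward statistic. Hence the estimation error is at most
$$2(L+2)\zeta T+4(1+\log T)(1+\Upsilon)\sum_{s,a}\rho(n(s,a)).$$
Each step has $S^{\rm priv}$ candidates, so $\sum_{s,a}n(s,a)\le S^{\rm priv}T$. Cauchy–Schwarz gives $\sum_{s,a}\sqrt{n(s,a)}\le S^{\rm priv}\sqrt{S^{\rm pub}AT}$. The lemma follows because $\kappa\ge\varepsilon/3$. ∎

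The last auxiliary lemma limits how much more the value can fall at a successor state than at the current state. Put $\eta=2^{-L}$. In the rest of this subsection, read $V_k$ as $V_N$ for $k>N$. For $p\in[L]$, define
$$W_k^p=V_k-V_{k+2^p},\qquad \Phi_k^p=\sum_y\bar P(y\mid s_k,a_k)\big(W_k^p(y)-2W_k^p(s_k)-\eta\big)_+.$$

**Lemma B.7.** For each $p\in[L]$, $\sum_{k\le N}\Phi_k^p\le(L+1)(\mathcal R+2\Gamma)$.

*Proof.* Write $W_k=W_k^p$ and $k'=(k+2^p)\wedge N$. Evaluate all state-action functions at $(s_k,a_k)$. Since $a_k$ is greedy at step $k$, $Q_k\ge Q_{k'}$ and $e_{k'}\ge0$, we have
$$W_k(s_k)\le(1\wedge Q_k)-(1\wedge Q_{k'})\le Q_k-Q_{k'}\le\bar PW_k+e_k.\tag{13}$$

Let $\psi(z)=(z+\eta)\log(1+z/\eta)-z$. Then $\psi(0)=0$, and $0\le\psi'\le L+1$ on $[0,1]$. For $x>0$, we have $x\log x-x+1\ge(x-2)_+$, because the left side is non-negative and $x\log x-2x+3\ge3-e$. Taking $x=(z'+\eta)/(z+\eta)$ gives
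$$\psi(z')-\psi(z)-\psi'(z)(z'-z)\ge(z'-2z-\eta)_+.$$
Set $z=W_k(s_k)$ and $z'=W_k(y)$, and average over $y\sim\bar P(\cdot\mid s_k,a_k)$. By (13) and $e_k\ge0$,
$$\Phi_k^p\le\bar P\psi(W_k)-\psi(W_k(s_k))+(L+1)e_k.$$
For each $y$, the sequence $W_k(y)$ has total variation at most $2$, and $W_N=0$. Sum over $k$ and apply Lemma B.6 to $F_k=\psi(W_k)$ with $v=2(L+1)$. ∎

**Proof of Lemma B.3.** Fix $(s,a)$, and let $m_b$ be its number of visits during $I_b$. Its share of the truncation error is $\sum_bm_b\,\bar P(U_b-u_b)_+$. If $m_b=0$, set $u_b=\eta$.

*Choice of levels.* Sort the remaining indices into at most $(L+1)^2$ classes, according to $i(b)$ and $j=\lfloor\log_2m_b\rfloor$. If $b<b'$ are in the same class, then $b'^-\ge b+2^{i(b)}$, so all steps of $I_b$ precede $b'^-$.

Let $\Lambda=4(L+1)^3$. Split each class, in increasing order, into groups $G_1,G_2,\dots$ of $\Lambda$ indices, where the last group may be smaller. On $G_1$, set $u_b=1$. For $q\ge2$, define
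$$\tau_q=\min G_{q-1},\qquad p_q=\big\lceil\log_2(\max G_q-\tau_q)\big\rceil\in[L],\qquad \omega_q=V_{\tau_q}(s)-V_{\tau_q+2^{p_q+1}}(s).$$
On $G_q$, let $u_b$ be the smallest level that is at least $2\omega_q+\eta$, or $1$ if there is none. In both cases, $u_b\le4\omega_q+2\eta$.

*Sum of the levels.* We have $\tau_{q+2}>\max G_q>\tau_q+2^{p_q-1}$. Consider the groups of one class with a given parity of $q$ and a given value $p_q=p$. Their starting points $\tau_q$ are more than $2^{p-1}$ apart. Each one-step decrement of $V(s)$ is therefore counted in at most four of their $\omega_q$.

Since $V(s)$ decreases by at most $1$, we get $\sum_q\omega_q\le8L$ in each class. Hence
$$\sum_bu_b\le(L+1)^2\Lambda(1+32L)+2\eta N\lesssim L^6.$$

*Charging the truncation error.* Indices with $u_b=1$ contribute nothing. Consider a group $G_q$ with $q\ge2$ and common level $u\ge2\omega_q+\eta$, and write $p=p_q$. Let $\mathcal K$ be the set of visits to $(s,a)$ during the disjoint intervals $I_b$, $b\in G_{q-1}$. Then $|\mathcal K|\ge\Lambda2^j$. Every $k\in\mathcal K$ satisfies
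$$\tau_q\le k\le\min_{b\in G_q}b^-,\qquad \max G_q\le k+2^p\le\tau_q+2^{p+1}.$$
The intervals $(b^-,b]$ for $b\in G_q$ are disjoint, and $V$ is non-increasing. Hence $W_k^p\ge\sum_{b\in G_q}U_b$ pointwise, and $W_k^p(s)\le\omega_q$. Since $z\mapsto(z-u)_+$ is superadditive on $[0,\infty)$,
$$\sum_{b\in G_q}m_b\,\bar P(U_b-u)_+\le2^{j+1}\,\bar P\Big(\sum_{b\in G_q}U_b-u\Big)_+\le2^{j+1}\min_{k\in\mathcal K}\Phi_k^p\le\frac2\Lambda\sum_{k\in\mathcal K}\Phi_k^p.$$

Now sum over groups, classes and pairs. A step $k$ visits one pair and lies in at most $L+1$ intervals $I_b$, so it is charged at most $L+1$ times. By Lemma B.7, the truncation error is at most
$$\frac{2(L+1)}\Lambda\sum_{p=1}^L\sum_k\Phi_k^p\le\frac{2(L+1)^3}\Lambda(\mathcal R+2\Gamma)=\frac{\mathcal R}2+\Gamma.\qquad∎$$

### B.5 Proof of Theorem 4.6

Let $m=1+\lceil(T\varepsilon^2)^{1/(2\alpha+d_*)}\rceil$. Take $\bar{\mathcal A}$ to be the centers of the $m^{d^{\rm act}}$ cubes of side $1/m$ that partition $\mathcal A$, or all actions if $d^{\rm act}=0$. In either case, $A=|\bar{\mathcal A}|\ge2$.

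**Upper Bound.** Partition $\mathcal X$ into cubes of side $1/m$. This discretization has error $c_Lm^{-\alpha}$. Theorem 4.3 with $\delta=1/T$ bounds the expected regret by $\widetilde O(\sqrt{m^{d_*}T}/\varepsilon+m^{-\alpha}T)$, which is the claimed rate.

**Lower Bound.** Let $x_1,\dots,x_{m^d}$ be the points of the grid $\{\frac12+\frac i{2m}:i\in[m]\}^d$. Let $\beta(x)=1\wedge2x^1$, where $x^1$ is the first coordinate of $x$. From $x$, under any action, the next state is the origin with probability $\beta(x)$, and otherwise a uniform grid point.

Draw keys $\theta_j\in\bar{\mathcal A}$ independently and uniformly. Let $\gamma=c_0m^{-\alpha}$ for a small constant $c_0\le1/4$. Rewards are Bernoulli with mean
$$r(x,a)=\frac12+\max_j\big(\gamma-\|(x,a)-(x_j,\theta_j)\|_\infty^\alpha\big)_+.$$
Assumption 4.5 holds. The bumps have radius at most $1/(4m)$, so bumps with different centers are disjoint. The optimality equation is solved by
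$$g^*=\frac{1+\gamma}2,\qquad h(x)=\max_ar(x,a)-g^*+\big(1-\beta(x)\big)\frac\gamma2.$$
This $h$ has span at most $1$, so Assumption 4.1 holds. It equals $0$ at the origin and $\gamma/2$ on the grid.

Start at the origin, and assume again that the learner is deterministic. The trajectory contains $K=\lfloor T/2\rfloor$ rounds, each going to a uniform grid point and back. The transcript of a round consists of the public part of that point and the two messages.

Fix $j$ and all other keys. Let $\mathbb P_{\theta_j}$ be the law of the transcripts, and let $\mathbb P_0$ be their law with bump $j$ removed. Given the past, a round can differ between the two models only in its second message. It can do so only if the public part is that of $x_j$, which has probability $m^{-d^{\rm pub}}$.

Condition on this event and on the first message. By privacy, the grid point is $x_j$ with probability at most $e^\varepsilon m^{-d^{\rm priv}}$. The mean rewards at $x_j$ differ by at most $\gamma$, and they differ only if the prescribed action lies in the bump around $\theta_j$. For a given action, this happens for at most one value of $\theta_j$.

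By privacy again, the message densities for rewards $0$ and $1$ differ by at most $e^\varepsilon-1$ times the conditional density of the second message. Bounding KL by the $\chi^2$-divergence and using the chain rule gives
$$\mathrm{avg}_{\theta_j}\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\theta_j})\le\frac{Ke^{2\varepsilon}(e^\varepsilon-1)^2\gamma^2}{A\,m^{2d^{\rm priv}+d^{\rm pub}}}\lesssim c_0^2\,T\varepsilon^2m^{-2\alpha-d_*}\le c_0^2.$$
Choose $c_0$ so that the left side is at most $1/8$.

Let $F_j\in[0,K]$ be the sum, over rounds, of the probability of missing bump $j$, given the earlier transcripts and given that $x_j$ is visited. Its mean under $\mathbb P_0$, averaged over $\theta_j$, is at least $(1-1/A)K\ge K/2$. By Pinsker's inequality, its averaged mean under $\mathbb P_{\theta_j}$ is at least $K/4$.

Each miss has gap $\gamma$. By (6), the prior mean of the regret is at least
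$$\gamma\,m^{-d}\sum_j\mathbb EF_j\ge\frac{\gamma K}4\gtrsim T\,(T\varepsilon^2)^{-\frac\alpha{2\alpha+d_*}}.\qquad∎$$
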